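# Multicommodity Flow in Trees: A Short Proof via Flow Conservation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Könemann, Parekh and Pritchard proved that max-weight integral multicommodity flow in a tree has a $1+O(1/\mu)$-approximation algorithm when integer capacities of at least $\mu\ge1$ are placed on either the edges, the arcs, or the vertices. Their proof uses three counting lemmas, a covering phase that repairs an infeasible flow, and earlier approximation theorems for small $\mu$.

We give a short, self-contained proof that treats the three versions together. By counting equations and unknowns in a flow conservation system, we round any fractional flow without losing weight, exceeding each capacity by at most 2. Scaling before rounding then gives ratio $\mu/(\mu-2)$ for $\mu\ge3$, with no repair. A greedy colouring gives ratio 3 for $\mu=2$ and ratio 5 for $\mu=1$. The same rounding gives ratio $1+2/\mu$ for each of the three covering versions.

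## 1 Introduction

An instance of *max-weight integral multicommodity flow in a tree* (WMFT) consists of a tree, a list of terminal pairs with non-negative weights, and integer capacities. Each pair may send any whole number of units along its path in the tree, earning its weight for every unit. We seek the largest total weight that the capacities permit. The capacities lie on the edges in *edge-WMFT*, on the two orientations of each edge in *arc-WMFT*, and on the vertices in *vertex-WMFT*. Only in the last version may the two terminals of a pair coincide. Throughout, $\mu\ge1$ is the smallest capacity.

Garg, Vazirani and Yannakakis [9] proved edge-WMFT to be APX-hard, and Chekuri, Mydlarz and Shepherd [3] found a 4-approximation for edges and arcs. Könemann, Parekh and Pritchard [13] showed that large capacities make the problem easier. Their Theorem 1 gives ratio

$$\min\{3,\ 1+4/\mu+6/(\mu^2-\mu)\} \tag{1}$$

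for edge-WMFT with $\mu\ge2$, and their Theorem 2 gives ratio $1+O(1/\mu)$ for arcs and vertices.

Their proof first finds a flow that exceeds the capacities by at most 2 on edges, or 6 on arcs or vertices. Each version has its own counting lemma. The excess is then removed by approximately solving a covering problem, using Jain's algorithm [12] or an analogue of it. For small $\mu$, the proof invokes a theorem of Cheriyan, Jordán and Ravi [4], the algorithm of [3], and an extension of that algorithm to vertices.

**Results.** We prove both theorems in the following stronger form. The only outside result we use is that an optimal extreme point of a rational linear program can be found in polynomial time.

**Theorem 1.** *Each of edge-, arc- and vertex-WMFT with integer capacities at least $\mu$ has a polynomial-time approximation algorithm with ratio (a) $5$ for $\mu=1$ and $3$ for $\mu=2$, and (b) $\mu/(\mu-2)$ for $\mu\ge3$. These ratios hold against the optimal fractional flow.*

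For $\mu\ge2$ our ratio is at most (1). Indeed, both equal 3 for $\mu\in\{2,3\}$, and $\mu/(\mu-2)\le1+4/\mu\le 2$ for $\mu\ge4$. Our ratio is also at most $1+6/\mu$ for every $\mu\ge1$. Thus Theorem 1 contains Theorems 1 and 2 of [13].

The proof rests on one rounding theorem. Let $x(r)$ be the *load* of a flow $x$ on an edge, arc or vertex $r$, meaning the total amount that passes through $r$.

**Theorem 2.** *Let $R$ be the set of edges, the set of arcs, or the set of vertices of a tree. Given a rational flow $x\ge\mathbf 0$ and rational weights $w$ of any sign, we can find in polynomial time an integral flow $y$ with $\lfloor x\rfloor\le y\le\lceil x\rceil$, $w\cdot y\ge w\cdot x$, and*

$$\lfloor x(r)\rfloor-2\ \le\ y(r)\ \le\ \lceil x(r)\rceil+2\qquad\text{for all } r\in R.$$

For edges, this is essentially known from [13] and [2]. For arcs and vertices, it lowers the error in [13] from 6 to 2.

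The new step is to treat the loads as unknowns, tied to the flow by conservation equations. Once we set aside one equation at each branching vertex, every unknown occurs at most twice. A tree has more leaves than branching vertices, and the leaves pay for the equations set aside. This one count replaces the three counting lemmas of [13].

Theorem 2 also applies to *WMFT-cover*, where every load must be at least its capacity, the weight is minimized, and flow values have no upper bounds.

**Theorem 3.** *Feasible instances of edge-, arc- or vertex-WMFT-cover with integer requirements at least $\mu\ge1$ can be approximated within $1+2/\mu$ in polynomial time.*

The ratios in [13, Thm. 3] are $1+2/\mu$ for edges and $1+O(1/\mu)$ otherwise. We do not revisit that paper's hardness theorem or its exact algorithm for spiders.

**Related Work.** Our rounding loop is standard iterated relaxation [1, 12, 14, 15]. The rule of dropping a constraint when only three fractional paths use it comes from [13]. So do two ingredients of our count: comparing leaves with branching vertices, and using integrality to turn one fractional term into two. Bollobás, Pritchard, Rothvoß and Scott [2] ran this loop with both lower and upper bounds on the loads. A related analysis of extreme points for directed cuts is Gabow's factor 3 for covering crossing supermodular functions [8].

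Systems in which each unknown occurs at most twice are the bidirected flows of Edmonds and Johnson [5]. Section 6 of [13] models spiders this way, and Erlebach and Vukadinović [6] had earlier modelled arc-capacitated spiders by ordinary flows. Our equations do at every branching vertex what those models do at the centre of a spider.

Scaling to absorb an additive error is also a known device. It is used for covering in [13, §4], for edge-connectivity in [11], and for the transposed packing problem on trees in [7]. Our colouring is a simple variant of the path colourings in [3, 4].

Better constants are known in some cases with small $\mu$. Besides the ratio 4 of [3], Harb [10] recently obtained ratio $5/2$ for edge capacities, with each request routed at most once. His proof uses the rounding theorem of [13] as a black box.

### 1.1 Formulation

Let $D$ index the terminal pairs, which we call *demands*. Demand $d$ has weight $w_d$ and a *demand path* $p_d$, directed from one terminal to the other. Different demands are counted separately even if their paths agree.

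Let $R$ be the set of objects that carry capacities, called *resources*. Subdividing each edge turns edge capacities into capacities on the new vertices. We may therefore assume that $R$ is either a set of vertices (the *vertex case*) or a set of arcs (the *arc case*). For any $x\in\mathbb R^D$, the load of $r$ is $x(r)=\sum_{d:\,r\in p_d}x_d$. The LP relaxation of WMFT is

$$\max\{w\cdot x:\ x\ge\mathbf 0,\ \ x(r)\le c_r\ \text{ for all } r\in R\}. \tag{$\mathcal P$}$$

We write $x^*$ for an optimal solution and $\mathrm{OPT}$ for its value.

In a rooted tree, the *apex* of a path is its vertex nearest the root. The apex splits a demand path into an ascending *leg* and a descending *leg*. Both legs contain the apex, and either may consist of the apex alone.

### 1.2 Overview of Paper

Section 2 derives Theorem 2 from a counting lemma. Sections 2.1 and 2.2 deduce the two parts of Theorem 1, and Section 2.3 proves the lemma. Section 3 treats covering, and Section 4 has closing remarks.

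## 2 Rounding and WMFT Approximation

The following lemma supplies a direction in which a fractional flow can be moved. We prove it in Section 2.3.

**Lemma 4** (Counting Lemma)**.** *Suppose that $D\ne\varnothing$ and that no coordinate of $x\in\mathbb R^D$ is an integer. Let $H\subseteq R$ be such that every $r\in H$ has integral load $x(r)$ and lies on at least four demand paths. Then some nonzero $z\in\mathbb R^D$ has $z(r)=0$ for all $r\in H$.*

Here is the algorithm for Theorem 2.

**Procedure Round$(x,w)$**

1. Set $y=x$.
2. Let $F=\{d: y_d\notin\mathbb Z\}$. If $F=\varnothing$, return $y$.
3. Call a resource *heavy* if it lies on $p_d$ for at least four $d\in F$.
4. Find an extreme point $y'$ maximizing $w\cdot y'$ subject to
$$\lfloor y\rfloor\le y'\le\lceil y\rceil,\qquad \lfloor x(r)\rfloor\le y'(r)\le\lceil x(r)\rceil\quad\text{for all heavy } r.$$
5. Set $y=y'$ and go to step 2.

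Theorem 2 follows from the next three properties.

**Property 5.** *Every LP in step 4 is feasible. At all times $\lfloor x\rfloor\le y\le\lceil x\rceil$ and $w\cdot y\ge w\cdot x$.*

*Proof.* The first constraint keeps $y$ between $\lfloor x\rfloor$ and $\lceil x\rceil$ and freezes its integral coordinates. So $F$ and the set of heavy resources can only shrink. The current $y$ is therefore always feasible in step 4, and its weight never decreases. $\square$

**Property 6.** *Round runs in polynomial time.*

*Proof.* Each LP has polynomial size, so it suffices to show that $F$ shrinks in every iteration. Suppose instead that $y'_d\notin\mathbb Z$ for all $d\in F$. Let $H$ be the set of heavy resources $r$ with $y'(r)\in\mathbb Z$. These loads remain integral when $y'$ is restricted to $F$, so Lemma 4 applies to that restriction. Extend the resulting $z$ by zeros outside $F$.

All bounds in step 4 are integers. Hence the constraints on coordinates in $F$, and on heavy resources outside $H$, are strict at $y'$. The other constraints are unaffected by $z$. Thus $y'\pm\varepsilon z$ are both feasible for small $\varepsilon>0$, contradicting the extremality of $y'$. $\square$

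**Property 7.** *The output satisfies $\lfloor x(r)\rfloor-2\le y(r)\le\lceil x(r)\rceil+2$ for every resource $r$.*

*Proof.* Consider the first time that at most three demands through $r$ have fractional values. At that time $\lfloor x(r)\rfloor\le y(r)\le\lceil x(r)\rceil$, because either $y=x$ or $r$ was heavy in the LP that produced $y$. Each of these fractional values later changes by less than 1 in total, and the other values through $r$ are frozen. So the load changes by less than 3, and it ends as an integer. $\square$

### 2.1 Minimum Capacity $\mu\le2$

For small $\mu$ we split the rounded flow into a few feasible ones.

**Lemma 8.** *Let $q=5$ if $\mu=1$ and $q=3$ if $\mu=2$. An integral flow $y\ge\mathbf 0$ with $y(r)\le c_r+2$ for all $r\in R$ can be written, in polynomial time, as a sum of $q$ feasible integral flows.*

*Proof.* Root the tree. List $y_d$ consecutive copies of each $p_d$, in non-decreasing order of the depth of the apex. We colour the list in this order with $q$ colours so that

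$(*)$ among the first $\mu+2$ paths through any resource, no colour appears more than $\mu$ times.

Each colour class then has load at most $\mu+\max\{0,\ y(r)-\mu-2\}\le c_r$ on each resource $r$, as required.

Let $p$ be the next path, let $v$ be its apex, and let $Q_r$ be the set of earlier paths through $r$. Fix a leg of $p$. An earlier path through a resource $r$ of this leg has its apex at $v$ or at an ancestor of $v$. It therefore uses every resource of the leg between $r$ and $v$. Hence the sets $Q_r$ along the leg are nested.

Take the largest of these sets that has size at most $\mu+1$, if there is one, and forbid each colour that appears in it at least $\mu$ times. This forbids at most $\lfloor(\mu+1)/\mu\rfloor=(q-1)/2$ colours per leg, so some colour remains for $p$. If $p$ is among the first $\mu+2$ paths through $r$, then $Q_r$ lies inside a chosen set. Thus $(*)$ is preserved.

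After $\mu+2$ copies of a path have been coloured, nothing is forbidden for its remaining copies. We give them all one colour in a single step, which makes the running time polynomial. $\square$

*Proof of Theorem 1(a).* Theorem 2 rounds $x^*$ to an integral flow of weight at least $\mathrm{OPT}$ with loads at most $c_r+2$. Split it by Lemma 8 and return the heaviest part, whose weight is at least $\mathrm{OPT}/q$. $\square$

### 2.2 Minimum Capacity $\mu\ge3$

For larger $\mu$ we leave room for the rounding error in advance.

*Proof of Theorem 1(b).* Put $x=(1-2/\mu)x^*$. Then $x(r)\le c_r-2c_r/\mu\le c_r-2$ for every resource $r$. As $c_r$ is an integer, Theorem 2 gives an integral flow $y$ with $y(r)\le c_r$ and $w\cdot y\ge(1-2/\mu)\mathrm{OPT}$. $\square$

### 2.3 Proof of Lemma 4

If some $p_d$ avoids $H$, let $z$ be the unit vector of $d$. Otherwise, replace the tree by its smallest subtree containing $H$, and replace each demand path by its nonempty intersection with that subtree. This does not change which demands use each member of $H$.

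Root the new tree anywhere. A *leaf* is a vertex with no children, and a *fork* is a vertex with at least two. If there are $\ell$ leaves and $b$ forks, then $\ell>b$. By minimality, each leaf belongs to $H$ in the vertex case, and is joined to its parent by an arc of $H$, in one direction or the other, in the arc case.

**The equations.** We use an unknown $z_d$ for each demand and two unknowns $f_v,g_v$ for each vertex. The latter stand for loads under $z$.

- In the vertex case, $f_v$ is the load of $v$, and $g_v$ is the load of the edge between $v$ and its parent.
- In the arc case, $f_v$ is the load of the arc from $v$ to its parent, and $g_v$ is the load of the reverse arc.

The missing edge or arcs at the root have load zero. Let $\sigma_v$, $\tau_v$ and $\alpha_v$ abbreviate the sums of $z_d$ over the paths that start at $v$, end at $v$, and have apex $v$, respectively. With $u$ ranging over the children of $v$, the loads satisfy

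$$\text{vertex case:}\qquad f_v-g_v=\alpha_v,\qquad\quad f_v-\sum_u g_u=\sigma_v+\tau_v-\alpha_v; \tag{2}$$

$$\text{arc case:}\qquad f_v-\sum_u f_u=\sigma_v-\alpha_v,\qquad\quad \sum_u g_u-g_v=\alpha_v-\tau_v. \tag{3}$$

Equations (3) express flow conservation for the ascending legs and for the descending legs. The first equation of (2) holds because a path through $v$ uses the parent edge exactly when $v$ is not its apex. To get the second, direct both legs of every path upwards. Conservation then gives $g_v-\sum_u g_u=\sigma_v+\tau_v-2\alpha_v$, to which we add the first equation.

Conversely, given $z$, the equations determine all $f_v$ and $g_v$ from the leaves upwards. So their solutions are exactly the vectors $z$ together with their loads.

At each fork, replace the two equations by their sum. At every other vertex, keep both. Call the result the *merged system*. Restoring the first equation at each of the $b$ forks makes it equivalent to the original system again.

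**Each unknown occurs at most twice in the merged system.** Here we collect terms and count a coefficient $\pm k$ as $k$ occurrences. Each $f_v$ and $g_v$ occurs at most twice even before merging.

As (2) and (3) are written, $z_d$ occurs four times: once in a $\sigma$, once in a $\tau$, and twice in $\alpha_v$, where $v$ is the apex of $p_d$. Two of these occurrences always cancel. If $v$ is a fork, then $\alpha_v$ and $-\alpha_v$ cancel in the sum. If $v$ is not a fork, then $p_d$ starts or ends at $v$, and its occurrence in $\sigma_v$ or $\tau_v$ cancels against the $\alpha_v$ in the same equation.

**The count.** Consider the solution given by $z=x$, and call an unknown *free* if its value there is not an integer. Every $z_d$ is free, while the loads of members of $H$ are not. Let $N$ be the number of free unknowns, and let $m$ be the number of equations of the merged system that contain a free unknown.

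Each of these $m$ equations has at least two free occurrences. With only one, it would express a non-integer as an integer combination of integers.

Moreover, $\ell$ of them have at least four. At a leaf the sums over $u$ are empty, so one of its equations says precisely that the load of some $r\in H$ equals $\sum_{d:\,r\in p_d}z_d$. This sum has at least four terms.

Counting free occurrences gives $2N\ge2m+2\ell$, and therefore

$$N\ \ge\ m+\ell\ >\ m+b.$$

Now restore the $b$ equations and set all non-free unknowns to zero. At most $m+b$ nontrivial homogeneous equations remain in $N$ unknowns, so there is a nonzero solution. Its part $z$ is nonzero, since $z$ determines the rest. Finally, $z(r)=0$ for all $r\in H$, since these loads are non-free unknowns. $\square$

## 3 Application to WMFT-Cover

As in [13, §4], we scale upwards for covering.

*Proof of Theorem 3.* Let $x^\circ$ be an optimal fractional cover, and put $x=(1+2/\mu)x^\circ$. Then $x(r)\ge c_r+2$ for every resource $r$. Theorem 2, applied with weights $-w$, gives an integral $y\ge\mathbf 0$ with $y(r)\ge c_r$ for all $r$ and $w\cdot y\le(1+2/\mu)\,w\cdot x^\circ$. $\square$

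## 4 Closing Remarks

The number four in Lemma 4 cannot be lowered to three for edges, and hence not for vertices. This is shown by an extreme point from [4], reproduced in [13, Fig. 1]. That example limits the lemma, but does not by itself show that the error 2 in Theorem 2 is necessary.

Theorem 1 remains true if the demands have integer upper bounds. We add these bounds to ($\mathcal P$), and the output respects them because it is at most $\lceil x^*\rceil$.

Our proof treats one kind of capacity at a time. With capacities on arcs and vertices together, using both (2) and (3) lets $z_d$ occur four times, and the count fails. We therefore do not settle the question in [13] of whether that version has a $1+O(1/\mu)$-approximation.
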